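# Distributed nuclear-norm optimization beyond chordal sparsity via local decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study when nuclear-norm regularized problems can be solved approximately without network-wide agreement, in scenarios where the convex loss of each agent involves only some of the features. Our main result concerns families of observation patterns in which each feature is observed together with boundedly many others, by any number of agents. Three properties are equivalent: agreement on semidefinite blocks of bounded size approximates the regularizer to any prescribed accuracy; boundedly many communication rounds do the same; and the patterns, with duplicate agents removed, are hereditarily hyperfinite. The proof yields an approximate counterpart of the chordal completion theorem for bounded-degree graphs. For every pattern known in advance, we also give an algorithm that matches the guarantee of any other with at most twice its communication radius. With messages of unrestricted size, approximating the regularizer within $1+\epsilon$ on patterns with $n$ nodes takes, in the worst case and for small $\epsilon\ge n^{-1/3}$, $\Theta(\log n/\sqrt\epsilon)$ rounds for entrywise losses and $\Theta(\log n/\epsilon)$ rounds for general ones.

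*Keywords:* Distributed optimization; nuclear norm; matrix completion; chordal sparsity; hyperfinite graphs

## 1. INTRODUCTION

In multi-task learning and recommender systems, each agent often holds data on only a few features, while the nuclear norm couples every agent to every other. This paper asks how much of that coupling an algorithm has to reproduce. The answer depends on the graph that records which agent observes which feature.

*Literature review:* Building on (Argyriou et al., 2008), Mateos-Núñez and Cortés (2015) reduce nuclear-norm regularization to agreement on a $d\times d$ matrix, where $d$ is the number of features. They propose chordal sparsity as a direction for further work. The methods in (Mardani et al., 2013; Wang et al., 2016; Wai et al., 2017) also coordinate the whole network.

Chordal decomposition replaces a semidefinite constraint by constraints on overlapping blocks (Grone et al., 1984; Vandenberghe and Andersen, 2015) and gives fast solvers when the treewidth is small (Gu and Song, 2022). It is exact, but its blocks grow with the network even on planar grids. Blekherman et al. (2022) bound the error of using small blocks for dense matrices, and Blekherman and Shu (2021) do so for cycles and related graphs. We are not aware of a characterization of the patterns on which bounded blocks give arbitrarily small error.

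Packing and covering linear programs can be approximated in $O(\log n/\epsilon)$ rounds by averaging solutions over clusters (Kuhn et al., 2016). Chang and Li (2023) give lower bounds of this order for several integer programs, and Fan and Montanari (2017) study local algorithms for a semidefinite program on random graphs. For bounded degree, hereditary hyperfiniteness is equivalent to Property A (Elek, 2021), and hence to a localization property of operator norms (Sako, 2014). It is also sufficient for bounded levels of the Sherali–Adams hierarchy to approximate maximum constraint satisfaction problems (Romero et al., 2023). Our sufficiency arguments follow this line of work.

*Statement of contributions:* We first introduce a semidefinite parameter of the observation pattern. For every pattern, it determines the best approximation factor of a local algorithm, up to a factor of two in the radius (Theorem 4.1). We then find its worst-case order and show that entrywise losses allow a quadratically better dependence on the accuracy than general losses (Theorem 4.5).

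Our main result, Theorem 5.5, assumes that each feature is observed together with boundedly many others. It shows that bounded blocks and bounded radius succeed on the same families of patterns, and it identifies those families. To prove necessity, we show that a bounded-degree family that is not hereditarily hyperfinite contains subgraphs of arbitrarily large girth whose average degree stays above a constant greater than two. The result extends to positive semidefinite completion (Corollary 5.6). Throughout, message size and local computation are unrestricted.

## 2. PRELIMINARIES

This section collects notation and the facts we need on graphs and the nuclear norm.

*Notational conventions.* We write $\|\cdot\|_*$ for the nuclear norm, $\|\cdot\|$ for the Euclidean or operator norm, and $\circ$ for the entrywise product. A symmetric matrix is *$K$-positive* if all its principal submatrices of order at most $K$ are positive semidefinite. The indicator vector of a set $S$ is $\mathbf 1_S$.

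*Graph theory.* In a graph $G=(V,E)$, the ball of radius $R$ around $c$ is $B_R(c)$. If the degrees are at most $\Delta\ge2$, it has at most $\Delta^{R+1}$ nodes. The girth is the length of a shortest cycle. The volume $\operatorname{vol}(S)$ is the sum of the degrees in $S\subseteq V$. The conductance is the largest $h$ such that at least $h\operatorname{vol}(S)$ edges leave every $S$ with $\operatorname{vol}(S)\le|E|$.

The normalized adjacency matrix has entry $(\deg u\deg v)^{-1/2}$ on each edge $uv$. By Cheeger's inequality, its second largest eigenvalue is at most $1-h^2/2$ (Chung, 1997).

A family of graphs is *hereditarily hyperfinite* if for every $\delta>0$ there is a $K$ with the following property: every subgraph $H$ of a member can be split into components of at most $K$ nodes by deleting at most $\delta|V(H)|$ edges. Examples are grids of any fixed dimension and planar graphs of bounded degree (Lipton and Tarjan, 1980).

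*Variational characterization of the nuclear norm.* For $W\in\mathbb R^{d\times N}$ one has (Fazel, 2002)

$$\|W\|_*=\min\Big\{\tfrac12\operatorname{trace}Z:\ Z=\begin{bmatrix}D&W\\W^\top&D'\end{bmatrix}\succeq0\Big\}.\tag{1}$$

For any graph $G$ and $M\in\mathbb R^E$, define the norm

$$\|M\|_G:=\min\{\tfrac12\operatorname{trace}Z:\ Z\succeq0,\ Z_e=M_e\text{ for all }e\in E\},\tag{2}$$

where $Z$ is indexed by $V$. If $G$ is bipartite, (1) shows that $\|M\|_G$ is the least nuclear norm of a completion of $M$.

## 3. OPTIMIZATION WITH SPARSE LOCAL LOSSES

Given $\gamma>0$, we consider the problem

$$\min_{W=[w_1|\dots|w_N]\in\mathbb R^{d\times N}}F(W)+\gamma\|W\|_*,\tag{3}$$

where the loss of agent $i$ depends only on the coordinates of $w_i$ in a set $\Upsilon_i\subseteq\{1,\dots,d\}$.

### 3.1 Observation patterns

The *pattern* is the bipartite graph $G=(V,E)$ on the $n=d+N$ features and agents in which $j$ is adjacent to $i$ when $j\in\Upsilon_i$. We assume it has no isolated nodes. The edges are partitioned into a set $\mathcal T$ of *terms*, and

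$$F(W)=\sum_{T\in\mathcal T}f_T(W_T).$$

Each $f_T:\mathbb R^T\to\mathbb R\cup\{+\infty\}$ is closed, proper, convex, and bounded below. We treat two models.

- In the *columnwise* model, a term consists of all edges of one agent. This covers multi-task learning with arbitrary convex losses and constraints on the observed coordinates.
- In the *entrywise* model, a term is a single edge. This covers matrix completion.

*Exact completion* is the case where the losses vanish at the entries of a given matrix and are infinite elsewhere. If that matrix has rank one, we speak of *rank-one completion*.

The *reduced pattern* $G^\circ$ keeps one agent from each group with identical sets $\Upsilon_i$. Distances between its nodes are the same as in $G$. A family of patterns is *sparse* if its reduced patterns have uniformly bounded degree. Equivalently, each feature is observed together with boundedly many others. This places no limit on $N$, so it allows $d\ll N$.

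### 3.2 Agreement on small blocks

The formulation of Mateos-Núñez and Cortés (2015) amounts to having agent $i$ keep the block of $Z$ in (1) indexed by itself and all $d$ features. Suppose instead that the agents keep principal blocks of order at most $K\ge2$ and agree on their overlaps. The strongest such relaxation uses all these blocks. Accordingly, let $\|M\|_{G,K}$ be the value of (2) when $Z$ is only required to be $K$-positive, and define the gap

$$\Gamma_G(K):=\sup_{M\ne0}\|M\|_G/\|M\|_{G,K}\ \ge1.$$

Every solution of the relaxed problem gives a point of (3) with the same loss and a regularizer at most $\Gamma_G(K)$ times larger. By (Grone et al., 1984), the gap is one when $G$ has treewidth less than $K$.

### 3.3 Algorithms of bounded radius

For an integer $R\ge1$, let $\mathcal T_R(c)$ be the set of terms whose edges lie inside $B_R(c)$. In an algorithm of *radius* $R$, agent $i$ outputs $w_i\in\mathbb R^d$ as a function of $G$, $\gamma$, a shared random seed, and the losses $f_T$ with $T\in\mathcal T_R(i)$. If agents communicate when they share a feature, then $m$ rounds correspond to radius $2m+1$.

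The algorithm has *factor* $\alpha\ge1$ on a class of instances if, on each of them,

$$\mathbb E\big[F(W)+\gamma\|W\|_*\big]\le F(W')+\alpha\gamma\|W'\|_*\quad\text{for all }W'.\tag{4}$$

For nonnegative losses, (4) implies an $\alpha$-approximation of the optimal value. For exact completion, it is the usual approximation ratio. We write $\alpha_G(R)$ for the infimum of the factors attainable with radius $R$ on all instances of the chosen model.

## 4. DISTRIBUTED COORDINATION ALGORITHMS

Here we construct an algorithm that is nearly optimal on every pattern, and then determine its worst-case performance.

### 4.1 Local averaging

A *weight system* of radius $R$ is a family of matrices $Z^c\succeq0$, one for each $c\in V$ and each indexed by $V$, such that:

1. for each term $T$, the entries $Z^c_e$, $e\in T$, have a common value $q_{c,T}\ge0$, which is zero unless $T\in\mathcal T_R(c)$;
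2. $\sum_cq_{c,T}=1$ for each $T$.

Its *load* is $\max_v\sum_cZ^c_{vv}$. Weight systems exist: give each agent $i$ the all-ones block on $\{i\}\cup\Upsilon_i$. The least load, denoted $\Lambda_G(R)$, is the value of a semidefinite program that does not involve the losses. We regard a vector indexed by terms, such as $q_c$, as a vector on $E$ that is constant on each term.

*Local averaging algorithm.* Given a weight system, for each $c\in V$ choose

$$M^c\in\arg\min_M\ \sum_{T:\,q_{c,T}>0}q_{c,T}f_T(M_T)+\gamma\|q_c\circ M\|_G.\tag{5}$$

The objective is closed and coercive in the variables it involves, so a minimizer exists. Let $W^c$ be a completion of $q_c\circ M^c$ of least nuclear norm. We take its rows and columns outside $B_R(c)$ to be zero, which does not increase the norm, and we break ties by a fixed rule. Agent $i$ outputs column $i$ of $W=\sum_cW^c$. It only needs the problems with $c\in B_R(i)$, so the algorithm has radius $2R$.

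**Theorem 4.1. (Optimality of local averaging on every pattern):** In either model, local averaging has factor at most the load of its weight system. Moreover, for every $G$ and $R\ge1$,

$$\alpha_G(2R)\le\Lambda_G(R)\le\alpha_G(R).$$

*Proof.* Let the load be $\lambda$. Fix $W'$ and an optimal matrix $Z'$ for it in (1). By the Schur product theorem, $Z^c\circ Z'\succeq0$. Its entries on $E$ are $q_c\circ W'$, so

$$\sum_c\|q_c\circ W'\|_G\le\tfrac12\sum_c\operatorname{trace}(Z^c\circ Z')\le\lambda\|W'\|_*.$$

Since $W_T=\sum_cq_{c,T}M^c_T$, convexity and the triangle inequality bound $F(W)+\gamma\|W\|_*$ by the sum of the optimal values of (5). Evaluating each of these problems at $W'$ gives (4) with $\alpha=\lambda$.

For the lower bound, fix $\lambda<\Lambda_G(R)$. By the minimax theorem, there is a probability vector $\pi$ on $V$ such that the infimum of $\sum_{v,c}\pi_vZ^c_{vv}$ over weight systems exceeds $\lambda$. Mixing in a little of the uniform distribution, we may assume $\pi>0$.

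Set $\bar W_{ji}:=2\sqrt{\pi_j\pi_i}$. This matrix has rank one and $\|\bar W\|_*\le1$. The congruence $Z\mapsto2\operatorname{diag}(\sqrt\pi)Z\operatorname{diag}(\sqrt\pi)$ shows that the least value of $\sum_v\pi_vZ^c_{vv}$ for a given $q_c$ is $\|q_c\circ\bar W\|_G$. For $y\in\mathbb R^{\mathcal T}_{\ge0}$, define

$$\nu(y):=\min\Big\{\sum_c\|y_c\circ\bar W\|_G:\ y=\sum_cy_c,\ y_c\ge0\text{ supported on }\mathcal T_R(c)\Big\}.$$

Then $\nu$ is finite, convex, and positively homogeneous, and $\nu(\mathbf 1)>\lambda$. A subgradient $\xi$ at $\mathbf 1$ satisfies $\xi^\top\mathbf 1=\nu(\mathbf 1)$ and $\xi^\top y\le\nu(y)$ for all $y\ge0$. Choose $\theta\in(0,1)$ with $\theta\nu(\mathbf 1)>\lambda$, and consider the instance

$$f_T(s\bar W_T):=-\gamma\theta\xi_Ts\quad(0\le s\le1),\qquad f_T:=+\infty\text{ elsewhere}.$$

Take any algorithm of radius $R$ and factor $\alpha$, and fix an agent $i$. Modify the instance by replacing each loss outside $\mathcal T_R(i)$ with the constraint $W_T=0$. A matrix of finite loss then equals $y\circ\bar W$ on $E$, with $y\ge0$ supported on $\mathcal T_R(i)$. Since $\xi^\top y\le\nu(y)\le\|y\circ\bar W\|_G$, its objective is at least $\gamma(1-\theta)\|y\circ\bar W\|_G$. Hence (4) with $W'=0$ forces $y=0$ almost surely.

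Agent $i$ cannot distinguish the two instances. On the original instance, therefore, every agent outputs zero on its observed coordinates. Now (4) with $W'=\bar W$ gives $0\le-\gamma\theta\nu(\mathbf 1)+\alpha\gamma$, so $\alpha>\lambda$. ∎

### 4.2 Explicit weights

We next use weights that decay exponentially with distance, in the spirit of (Miller et al., 2013). In the entrywise model, a Cauchy matrix removes the first-order error.

**Proposition 4.2. (Weights for arbitrary patterns):** For every pattern with $n$ nodes,

$$\Lambda_G(R)\le\begin{cases}\cosh(2\ln n/R)+n^{-2}&\text{(entrywise)},\\ n^{8/R}(1+1/n)^2&\text{(columnwise)}.\end{cases}$$

*Proof.* In the entrywise model, let $\beta:=4\ln n/R$. Put $p_c(v):=e^{-\beta\operatorname{dist}(v,c)}$ on $B_R(c)$ and zero elsewhere, and let $s_v:=\sum_cp_c(v)\ge1$. Define

$$Z^c_{uv}:=\cosh(\beta/2)\,\frac{2\sqrt{p_c(u)p_c(v)}}{s_u+s_v}.$$

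This matrix is positive semidefinite because $(s_u+s_v)^{-1}=\int_0^\infty e^{-ts_u}e^{-ts_v}dt$. Also, $\sum_cZ^c_{vv}=\cosh(\beta/2)$.

Since $G$ is bipartite, every edge $uv$ inside $B_R(c)$ has $p_c(u)/p_c(v)=e^{\pm\beta}$. For such an edge,

$$Z^c_{uv}=\frac{p_c(u)+p_c(v)}{s_u+s_v}.$$

If exactly one endpoint is in the ball, it is at distance $R$ from $c$. Therefore $\sum_cZ^c_{uv}=1-r_{uv}$ with $0\le r_{uv}\le ne^{-\beta R}$. For each edge $uv$, add $r_{uv}\mathbf 1_{\{u,v\}}\mathbf 1_{\{u,v\}}^\top$ to the matrix of one endpoint. This gives a weight system and raises the load by at most $n^2e^{-\beta R}=n^{-2}$.

In the columnwise model, let $\beta:=2\ln n/R$ and define $p_c$ and $s$ as before, but truncated to $B_{R-1}(c)$. Put $q_{c,i}:=p_c(i)/s_i$ for agents and $q_{c,j}:=\max_{i\sim j}q_{c,i}$ for features. The matrices $Z^c_{uv}:=\min\{q_{c,u},q_{c,v}\}$ are Gram matrices of indicators of intervals, and they form a weight system. The diagonal entries at each agent sum to one.

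Any two neighbors $i,i'$ of a feature $j$ satisfy $p_c(i)\le e^{2\beta}(p_c(i')+e^{-\beta R})$. With $b:=e^{2\beta}(1+1/n)$, summation over $c$ gives

$$s_{i'}\le bs_i,\qquad\sum_c\max_{i\sim j}p_c(i)\le bs_{i'}.$$

Hence $\sum_cq_{c,j}\le b^2$. ∎

With these weights, an agent needs to know only $n$ and the part of the pattern within distance $3R$.

### 4.3 Matching lower bounds

The lower bound in Theorem 4.1 uses the fact that (4) allows no error when $W'=0$. The next result applies to the ordinary approximation ratio. Let $Y^{(R)}$ be obtained from $Y\in\mathbb R^{d\times N}$ by zeroing the entries $(j,i)$ with $\operatorname{dist}(j,i)>R$.

**Lemma 4.3. (Lower bound for rank-one completion):** Suppose an algorithm of radius $R$ has factor $\alpha$ on rank-one completion. Then, for all unit vectors $\phi\in\mathbb R^d$, $\psi\in\mathbb R^N$, all $X$ supported on $E$, and all $Y$,

$$\phi^\top X\psi\le\alpha\big(\|X-Y\|+\|Y^{(R)}\|\big).$$

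*Proof.* Draw independent uniform signs $s_v$, $v\in V$, and run the algorithm on the matrix with entries $s_js_i\phi_j\psi_i$. Its output $W$ matches these entries on $E$ almost surely, and $\mathbb E\|W\|_*\le\alpha$. Put $\hat W_{ji}:=\mathbb E[s_js_iW_{ji}]$. Then $\|\hat W\|_*\le\alpha$ by convexity, and $\hat W=\phi\psi^\top$ on $E$.

If $\operatorname{dist}(j,i)>R$, then $s_j$ is independent of $s_iW_{ji}$, so $\hat W_{ji}=0$. Thus

$$\phi^\top X\psi=\langle X,\hat W\rangle=\langle X-Y,\hat W\rangle+\langle Y^{(R)},\hat W\rangle,$$

and the claim follows from the duality of the operator and nuclear norms. ∎

**Proposition 4.4. (Lower bounds from conductance):** Let $G$ be connected with conductance $h$, and suppose every ball of radius $R$ has volume at most $|E|/2$. Then every algorithm of radius $R$ has factor at least $1+h^2/4$ on rank-one completion. In the columnwise model, $\Lambda_G(R)\ge\sqrt{1+2h}$.

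*Proof.* Let $X$ be the off-diagonal block of the normalized adjacency matrix. Its top singular value is one, with singular vectors $\phi_j=\sqrt{\deg j/|E|}$ and $\psi_i=\sqrt{\deg i/|E|}$. For $Y:=(h^2/2)\phi\psi^\top$, Cheeger's inequality gives $\|X-Y\|\le1-h^2/2$.

The nonnegative matrix $Q:=(\phi\psi^\top)^{(R)}$ satisfies $Q\psi\le\phi/2$ and $Q^\top\phi\le\psi/2$ entrywise. The Schur test gives $\|Q\|\le1/2$, and Lemma 4.3 yields $1\le\alpha(1-h^2/4)$.

For the second claim, fix a weight system and a node $c$. Let $I$ be the set of agents whose terms are in $\mathcal T_R(c)$. If $S\subseteq I$ has neighborhood $J$, then $S\cup J\subseteq B_R(c)$. The number of edges leaving $S\cup J$ is $\operatorname{vol}(J)-\operatorname{vol}(S)$, so

$$\operatorname{vol}(J)-\operatorname{vol}(S)\ge h\operatorname{vol}(S\cup J)\ge2h\operatorname{vol}(S).$$

By the max-flow min-cut theorem, there are numbers $z_{ji}\ge0$ on the edges at $I$ with $\sum_iz_{ji}\le\deg j$ for all $j$ and $\sum_jz_{ji}=(1+2h)\deg i$ for $i\in I$. Since $Z^c_{jj}Z^c_{ii}\ge q_{c,i}^2$ on each edge,

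$$\sum_v\deg(v)Z^c_{vv}\ge\sum_{j,i}z_{ji}\Big(Z^c_{jj}+\frac{Z^c_{ii}}{1+2h}\Big)\ge2\sqrt{1+2h}\sum_i\deg(i)\,q_{c,i}.$$

Summing over $c$ shows that the load is at least $\sqrt{1+2h}$. ∎

**Theorem 4.5. (Worst-case number of rounds):** Let $k=2$ in the entrywise model and $k=1$ in the columnwise model. There are absolute constants $C_1,C_2>0$ such that the following hold.

(i) For every pattern with $n$ nodes and every $R\ge\ln n$, local averaging attains the factor $1+C_1(\ln n/R)^k$ with radius $2R$.

(ii) For all large $n$ and $\ln n\le R\le\sqrt n$, some pattern with at most $n$ nodes and maximum degree three has $\alpha_G(R)\ge1+C_2(\ln n/R)^k$. For $k=2$, this holds already for rank-one completion.

Consequently, for an absolute $\epsilon_0>0$ and $n^{-1/3}\le\epsilon\le\epsilon_0$, the factor $1+\epsilon$ takes $\Theta(\epsilon^{-1/k}\log n)$ rounds in the worst case.

*Proof.* For $R<n$, (i) follows from Theorem 4.1 and Proposition 4.2. For $R\ge n$, assigning the all-ones block of each component to one of its nodes gives load one.

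For (ii), there is an $h_0>0$ such that, for every large even $m$, some cubic graph on $m$ nodes has at least $h_0|S_0|$ edges leaving each set $S_0$ of at most $m/2$ nodes (Bollobás, 1988). Let $m$ and $\ell$ be the least even integers with $m\ge n^{1/3}$ and $\ell\ge6R/\log_2n$. Replace each edge by a path of length $\ell$. The resulting graph $G$ is bipartite and, for large $n$, has at most $n$ nodes. Its balls of radius $R$ have volume $O(\ell2^{R/\ell})=O(\ell n^{1/6})$, which is less than $|E|/2=3m\ell/4$.

Consider a cut of $G$ with $b$ edges. Choose the side $S$ whose set $S_0$ of original nodes has size at most $m/2$. Then $b\ge h_0|S_0|$. Each path meeting $S$ contains a cut edge or has both ends in $S_0$, so $|S|=O(\ell b)$. The conductance is therefore $\Omega(1/\ell)=\Omega(\ln n/R)$. Apply Proposition 4.4 and Theorem 4.1. ∎

## 5. LOCALITY ANALYSIS

We now identify the sparse families on which the block size and the radius can be chosen independently of the network. The first four results concern arbitrary graphs, not necessarily bipartite.

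### 5.1 Partitions and random walks

The following fact is known (Elek, 2021; Romero et al., 2023). We include a short proof.

**Lemma 5.1. (Random partitions):** Consider a hereditarily hyperfinite family with degrees at most $\Delta$. For every $\delta\in(0,1)$ there is a $K$ such that each member has a random partition into connected parts of at most $K$ nodes, in which each edge joins different parts with probability at most $\delta$.

*Proof.* By the minimax theorem, it suffices to split the graph by deleting a fraction at most $\delta$ of any given nonnegative edge weights $z_e$. Put $b:=6\Delta/\delta$ and $m:=\lceil3/\delta\rceil$.

First delete the edges of weight zero and every edge that touches one more than $b$ times heavier. This costs a fraction at most $2\Delta/b=\delta/3$. The levels $\lfloor\log_bz_e\rfloor$ of touching edges now differ by at most one. Next delete the lightest residue class of levels modulo $m$, at cost at most $\delta/3$.

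In each remaining component, the weights are within a factor $b^m$ of each other. Split each component using hyperfiniteness with parameter $\delta/(6b^m)$. A component with an edge has at most twice as many nodes as edges, so this also costs at most $\delta/3$. ∎

**Lemma 5.2. (Decay of random walks):** Consider a family with degrees at most $\Delta$ that is not hereditarily hyperfinite. There is a $\rho\in(0,1)$ such that, for every $\tau$, some member has a nonempty subgraph $H$ without isolated nodes satisfying

$$(P^t)_{uv}\le\rho^t,\qquad(A^t)_{uv}\le\rho^t\qquad\text{for all }u,v\in V(H),\ t\le\tau.$$

Here $P:=I-\mathsf L/(2\Delta)$, and $\mathsf L$ and $A$ are the Laplacian and the normalized adjacency matrix of $H$.

*Proof.* Let $\delta$ witness the failure of hyperfiniteness, and take a subgraph that cannot be split for $K=\Delta^{\tau+1}$. Repeatedly remove a nonempty set $S$ of at most $K$ nodes that has at most $\delta|S|$ edges to the rest. This process cannot exhaust the subgraph. In the remainder $H$, more than $\delta|S|$ edges leave every nonempty set $S$ of at most $K$ nodes.

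If $x$ is supported on at most $K$ nodes, integration over the level sets of $x^2$ and the Cauchy–Schwarz inequality give

$$\delta\|x\|^2\le\sum_{uv\in E(H)}|x_u^2-x_v^2|\le\sqrt{x^\top\mathsf Lx}\,\sqrt{2\Delta}\,\|x\|.$$

Apply this to $x$ and to $(x_v/\sqrt{\deg v})_v$. It follows that $x^\top Px$ and $x^\top Ax$ are at most $\rho\|x\|^2$, where $\rho:=1-\delta^2/(4\Delta^2)$. Both matrices are entrywise nonnegative, so their principal submatrices on $B_\tau(u)$ have norm at most $\rho$. Walks of length at most $\tau$ from $u$ stay in this ball. ∎

### 5.2 The obstruction

The next result is a finite relative of the theorem of Gaboriau and Lyons (2009). Kun (2013) obtains graphs of large girth whose edges stand for short, possibly overlapping paths, and Benjamini et al. (2022) obtain spanning subgraphs under strong expansion. We need an actual subgraph under arbitrarily weak expansion, although it need not be spanning. Random walks are used in a similar way to build minors in (Kumar et al., 2019).

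**Proposition 5.3. (Subgraphs of large girth):** If a bounded-degree family is not hereditarily hyperfinite, there is an $\eta>0$ such that, for every $g$, some member has a nonempty subgraph of girth greater than $g$ with at least $1+\eta$ edges per node.

*Proof.* Take $\rho$ from Lemma 5.2. Let $L$ be a large integer depending only on $\rho$, and put $p:=L^{-3}$. Given $g\ge2$, take $H$ from that lemma with $\tau=3Lg$, and let $m:=|V(H)|$. The matrix $P$ is symmetric and stochastic. For a walk $\omega=(\omega_0,\dots,\omega_{3L})$, write $P(\omega):=\prod_sP_{\omega_s\omega_{s+1}}$.

*Sampling.* Declare each node a *hub* independently with probability $p$. Given the hubs, select each walk whose endpoints are distinct hubs independently with probability $3P(\omega)/p$. This is at most $3\rho^{3L}L^3\le1$. The expected number of hubs is $pm$, and that of selected walks is at least $3pm(1-\rho^{3L})$.

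Call each of the following a *defect*:

(a) a selected walk with $\omega_s=\omega_t$ for some $t-s\ge L$;

(b) two selected walks with four distinct endpoints that share a node;

(c) two selected walks with exactly one common endpoint that, when read from this endpoint, have $\omega_s=\omega'_t$ with $\max\{s,t\}\ge L$;

(d) $k$ distinct selected walks, $2\le k\le g$, that join $k$ distinct hubs in a cycle.

A fixed collection of $k$ walks with $r$ endpoints in total is selected with probability at most $3^kp^{r-k}\prod P(\omega)$. The walks that visit a given node at a given time have total weight one. Also, $\operatorname{trace}P^t\le m\rho^t$ for $t\le\tau$. We use this bound with exponents $t-s$, $s+t$, and $3Lk$ in (a), (c), and (d), respectively. Allowing for the orientations of the walks, the expected numbers of defects of the four kinds are at most

$$3pm(3L+1)^2\rho^L,\quad9p^2m(3L+1)^2,\quad36pm(3L+1)^2\rho^L,\quad m\sum_{k\ge2}(6\rho^{3L})^k.$$

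After division by $pm$, each tends to zero as $L\to\infty$, uniformly in $g$ and $H$. For large $L$, some outcome therefore satisfies

$$\#\text{walks}-\#\text{defects}>2\,\#\text{hubs}.$$

Delete one walk from each defect and discard the hubs that are not endpoints. There remain $k_0>0$ walks, fewer than $k_0/2$ hubs, and no defects.

*Extraction.* For a hub $a$, read each of its walks from $a$, and let $C_a$ be the set of nodes they visit at times at most $L$. This set is connected. The sets $C_a$ are pairwise disjoint. Indeed, a node in $C_a\cap C_b$ gives a defect (a) if both visits belong to the same walk. Otherwise it gives a defect (b), (c), or (d), according as the two walks share zero, one, or two endpoints. By the last three cases, a node visited at a time strictly between $L$ and $2L$ also lies on no other walk.

Within the graph traced by each walk from $a$ to $b$, choose a shortest path from $C_a$ to $C_b$. Its interior nodes are visited only at times strictly between $L$ and $2L$. They therefore avoid every set $C_{a'}$ and every other chosen path.

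Let $H'$ consist of these paths and a spanning tree of each $C_a$. A cycle in $H'$ projects to a closed trail on the hubs, so it has length greater than $g$ by (d). Finally,

$$|E(H')|-|V(H')|=k_0-\#\text{hubs}>k_0/2,\qquad|V(H')|\le(3L+1)k_0.$$

Thus $\eta=1/(6L+2)$ works for every $g$. ∎

Such subgraphs defeat every relaxation with bounded blocks. The locally consistent matrix below is adapted from (Charikar et al., 2009), and the rounding step is that of Goemans and Williamson (1995).

**Proposition 5.4. (A gap independent of the block size):** For every $\eta>0$ there is a $\kappa>0$ with the following property. For every $K\ge2$ there is a $g$ such that $\Gamma_G(K)\ge1+\kappa^2$ whenever $G$ has a nonempty subgraph $H$ of girth greater than $g$ with at least $1+\eta$ edges per node.

*Proof.* Let $m:=|E(H)|$. Choose $\kappa\in(0,1/2)$ with binary entropy $\mathsf H(\kappa)<\eta/(1+\eta)$. At most $2^{m/(1+\eta)}$ edge signings have the form $(s_us_v)_{uv}$ with $s\in\{\pm1\}^{V(H)}$. Each has at most $2^{\mathsf H(\kappa)m}$ signings within Hamming distance $\kappa m$. Hence some $\sigma\in\{\pm1\}^{E(H)}$ differs from all of them on more than $\kappa m$ edges.

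Put $\mu:=\kappa^2$, choose an integer $\ell\ge1$ with $K(1-\mu)^\ell\le\mu$, and set $g:=K^2\ell$. Define a matrix $Q$ on $V(H)$ with diagonal $1+\mu$. If $1\le\operatorname{dist}_H(u,v)\le\ell$, let $Q_{uv}$ be the product of $(1-\mu)\sigma_e$ along the unique shortest path. Set the other entries to zero.

We claim that $Q$ is $K$-positive. Given $S$ with $|S|\le K$, take $S$ together with the shortest paths of length at most $\ell$ between its nodes. This graph has fewer than $g$ edges, so it is a forest. Give each tree an independent uniform sign at a root, and propagate it by multiplying across each edge by an independent sign of mean $(1-\mu)\sigma_e$.

The resulting covariance matrix on $S$ has unit diagonal and agrees with $Q$ on distinct pairs at distance at most $\ell$ in $H$. Its other entries have modulus at most $(1-\mu)^\ell$. Subtracting it from the submatrix of $Q$ on $S$ leaves a diagonally dominant matrix with diagonal $\mu$. This proves the claim.

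Let $Z_{uv}:=\sqrt{\deg_Hu\,\deg_Hv}\;Q_{uv}$, extended by zero to $V$, and let $M$ be its restriction to $E$. Then $Z$ is $K$-positive, so $\|M\|_{G,K}\le(1+\mu)m$.

Now let $Z'\succeq0$ agree with $M$ on $E$. On the nonisolated nodes of $H$, write $Z'$ as the Gram matrix of vectors $\sqrt{(1-\mu)\deg_Hv}\;b_v$. For each edge $e=uv$ of $H$ we have $b_u^\top b_v=\sigma_e$. If $\theta_e\in[0,\pi/2)$ is the angle between $b_u$ and $\sigma_eb_v$, then

$$\tfrac12\operatorname{trace}Z'\ge(1-\mu)\sum_{uv\in E(H)}\|b_u\|\|b_v\|=(1-\mu)\sum_e\frac1{\cos\theta_e}\ge(1-\mu)\sum_e\Big(1+\frac{\theta_e^2}2\Big).$$

A uniformly random hyperplane through the origin gives signs $s_v$ with $s_us_v\ne\sigma_e$ with probability $\theta_e/\pi$. The choice of $\sigma$ implies $\sum_e\theta_e\ge\pi\kappa m$, and hence $\sum_e\theta_e^2\ge\pi^2\mu m$. Since $\mu<1/4$,

$$\Gamma_G(K)\ge\frac{(1-\mu)(1+\pi^2\mu/2)}{1+\mu}\ge1+\mu.\qquad∎$$

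### 5.3 The characterization

**Theorem 5.5. (Patterns that need no global agreement):** For a sparse family of patterns, the following are equivalent.

(i) For every $\epsilon>0$ there is a $K$ such that $\Gamma_G(K)\le1+\epsilon$ for every member.

(ii) For every $\epsilon>0$ there is an $R$ such that every member admits an algorithm of radius $R$ and factor $1+\epsilon$ on all columnwise instances.

(iii) Statement (ii) holds for rank-one completion.

(iv) The family of reduced patterns is hereditarily hyperfinite.

(v) For every $\eta>0$ there is a $g$ such that every nonempty subgraph of a reduced pattern with girth greater than $g$ has fewer than $1+\eta$ edges per node.

*Proof.* Let $\Delta\ge2$ bound the degrees of the reduced patterns. Proposition 5.4 gives (i) ⇒ (v), Proposition 5.3 gives (v) ⇒ (iv), and (ii) ⇒ (iii) is immediate.

*(iv) ⇒ (i) and (ii).* Partition $G^\circ$ as in Lemma 5.1, with parameters $\delta$ and $K$. For a part $S$, let $I_S$ be the set of agents of $G$ whose representative lies in $S$, and put $J_S:=\bigcup_{i\in I_S}\Upsilon_i$. Then $|J_S|\le\Delta K$. Each agent belongs to exactly one set $I_S$. Each feature belongs, in expectation, to at most $1+\Delta\delta$ sets $J_S$.

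Let $Z$ be $(\Delta K+1)$-positive, and write its block on $J_S$ as the Gram matrix of vectors $b_j$. For $i\in I_S$, the block on $J_S\cup\{i\}$ is positive semidefinite. Hence there is a vector $b_i$ with $b_j^\top b_i=Z_{ji}$ for $j\in J_S$ and $\|b_i\|^2\le Z_{ii}$. By (1), the submatrix of $Z$ on $J_S\times I_S$ has nuclear norm at most $\frac12\sum_{v\in J_S\cup I_S}Z_{vv}$. These submatrices, padded with zeros, sum to a matrix that agrees with $Z$ on $E$. Taking expectations gives

$$\Gamma_G(\Delta K+1)\le1+\Delta\delta.$$

Next choose a center $c$ in each part $S$. Then $I_S\cup J_S\subseteq B_{K+1}(c)$. Assign $\mathbf 1_{I_S\cup J_S}\mathbf 1_{I_S\cup J_S}^\top$ to $c$, assign zero to the nodes that are not centers, and take expectations. This gives a columnwise weight system of load at most $1+\Delta\delta$. By Theorem 4.1, $\alpha_G(2K+2)\le1+\Delta\delta$.

*(iii) ⇒ (iv).* Suppose (iv) fails. Take $\rho$ from Lemma 5.2 and put $\bar\rho:=(1+\rho)/2$. Given $R$ and $t$, take $H\subseteq G^\circ$ from that lemma with $\tau=2t$. Define $X,\phi,\psi$ from $H$ as in Proposition 4.4 and extend them by zero, so that $\phi^\top X\psi=1$.

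Let $X=\sum_k\sigma_kx_ky_k^\top$ be a singular value decomposition, and let $Y$ be the part with $\sigma_k>\bar\rho$. Then $\|X-Y\|\le\bar\rho$. Since $(XX^\top)^t$ is a block of $A^{2t}$,

$$\sum_{\sigma_k>\bar\rho}x_k(j)^2\le\bar\rho^{-2t}\big((XX^\top)^t\big)_{jj}\le(\rho/\bar\rho)^{2t},$$

and likewise for $y_k(i)$. As $\sigma_k\le1$, every entry of $Y$ has modulus at most $(\rho/\bar\rho)^{2t}$. The matrix $Y$ is supported on nodes of $G^\circ$, so $Y^{(R)}$ has at most $\Delta^{R+1}$ nonzero entries in each row and column. Lemma 4.3 gives

$$1\le\alpha\big(\bar\rho+\Delta^{R+1}(\rho/\bar\rho)^{2t}\big).$$

Letting $t\to\infty$ shows that no radius attains a factor below $1/\bar\rho>1$ on the whole family. ∎

The same arguments give an approximate counterpart of the theorem of Grone et al. (1984).

**Corollary 5.6. (Approximate positive semidefinite completion):** A bounded-degree family of graphs is hereditarily hyperfinite if and only if, for every $\epsilon>0$, there is a $K$ with the following property. For every member $G$ and every $K$-positive matrix $Z$ indexed by its nodes, some $Z'\succeq0$ agrees with $Z$ on the edges and satisfies $Z'_{vv}\le(1+\epsilon)Z_{vv}$ for all $v$.

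*Proof.* The property implies $\Gamma_G(K)\le1+\epsilon$, so it forces hyperfiniteness by Propositions 5.3 and 5.4. Conversely, take the partition of Lemma 5.1 with $\delta\le\epsilon/\Delta$ and $K\ge2$. Add the principal blocks of $Z$ on the parts and the $2\times2$ principal blocks on the edges joining different parts. The expectation of this sum is the required $Z'$. ∎

## 6. ILLUSTRATIVE EXAMPLE

Consider a ring with $d=N$ and $\Upsilon_i=\{i,i+1\}$ modulo $N$, and let $R<N$. Each ball is a path on $2R+1$ nodes, and

$$\Lambda_G(R)=\frac1{\cos\frac{\pi}{2R+2}}\quad\text{(entrywise)},\qquad\Lambda_G(R)=\sqrt{1+1/R}\quad\text{(columnwise)}.$$

For the first formula, the top eigenvalue of the path gives $\sum_eZ^c_e\le\cos(\frac\pi{2R+2})\operatorname{trace}Z^c$. Summing over $c$ gives the lower bound, and the translates of the top eigenvector attain it.

For the second, a ball contains at most $R$ complete terms. The flow argument of Proposition 4.4 therefore applies with $1+1/R$ in place of $1+2h$. To attain the bound, give each interval of $R$ agents the matrix $zz^\top/R$, where $z$ equals $(1+1/R)^{1/4}$ on those agents and its reciprocal on their features.

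A load of at most $1.01$ thus needs $R=11$ for entrywise losses and $R=50$ for columnwise losses. In contrast, $\Gamma_G(3)=1$, because the ring has treewidth two.

## 7. CONCLUSIONS

For sparse families of observation patterns, agreement on a $d\times d$ matrix can be replaced by bounded blocks, or by boundedly many rounds, with arbitrarily small error exactly when the reduced patterns are hereditarily hyperfinite. The only obstruction is a sequence of subgraphs with growing girth and average degree bounded away from two. On arbitrary patterns, local averaging is optimal up to a factor of two in the radius. Two questions remain open: a characterization of bounded blocks without the sparsity assumption, and whether short messages can attain the same numbers of rounds.
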